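\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsfonts,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PR}{\mathbf{Pr}}
\newcommand{\Remark}{\noindent\textbf{Remark:}\hspace{0.15in}}
\newcommand{\Proof}[1]{\medskip\noindent\textbf{Proof of #1:}\hspace{0.15in}}
\newcommand{\Done}{\hfill$\Box$\medskip}

\begin{document}

\title{Trading Scans for Confidence in Coordinatewise Decoding of Sparse Gaussian Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study exact recovery of a $K$-sparse signal of length $N$, with probability $1-\delta$, from a sparsified Gaussian design, when the decoder may make $T$ scans of the coordinates. In a scan, a coordinate is estimated from the measurements, its own row of the design, and what earlier scans have fixed. Estimates are final. Li and Zhang proved that $1.551eK\log(K/\delta)$ measurements suffice for one scan of their {\em tie estimator}, and they recommended iterating it. We determine the optimal number of measurements, up to an absolute constant factor, for all $K\geq2$, $T\geq1$ and $\delta\leq0.05$. The upper bound holds for every $N$. It is attained by the tie estimator when the density of the design varies across measurements. The lower bound covers every decoder of this kind and every sparsity pattern, provided that $N\geq K^2/\delta$ (or $N\geq K$, if the rows of the pattern are i.i.d.).\\

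\noindent Under these conditions, one scan needs $\Theta(K\log(K/\delta))$ measurements, and two scans need $\Theta(K\log\log(K/\delta)+\sqrt K\log(1/\delta))$. For $\delta\leq e^{-K}$, the optimal number has order
\[
\left(\log K+K^{1/T}\min\left\{T,\ \frac{\log K}{T}\right\}\right)\log\frac1\delta .
\]
This law changes form at $T=\sqrt{\log K}$, and it stops improving in order at $T\sim\log K/\log\log K$.
\end{abstract}

\section{Introduction}

In {\em compressed sensing}~\cite{CRT,Donoho}, an unknown vector $\mathbf{x}\in\mathbb{R}^{1\times N}$ with at most $K$ nonzero entries has to be reconstructed from $M$ linear measurements chosen in advance. The cheapest decoders pass through the coordinates and estimate each one separately. A pass can be repeated on the residuals, which leaves three quantities to balance: the number of measurements, the number of passes, and the failure probability.

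\subsection{Compressed Sensing with a Few Scans}

Li and Zhang~\cite{LZ} keep each entry of a Gaussian matrix with probability $\gamma=1/K$. They prove that one scan recovers $\mathbf{x}$ with probability $1-\delta$ from $1.551eK\log(K/\delta)$ measurements, whatever the value of $N$. Their practical procedure runs three or four scans, but their analysis covers only the first. We ask how far the bound can be improved by more scans, other sparsity patterns and other coordinatewise estimators.

The iterated procedure is a form of {\em peeling}, as are verification decoding~\cite{LM}, Sudocodes~\cite{SBB} and invertible Bloom lookup tables~\cite{GM}. Jiang, Mitzenmacher and Thaler~\cite{JMT} showed that peeling a random hypergraph of fixed uniformity below its threshold takes $\Theta(\log\log K)$ parallel rounds. The closest upper bound to ours is due to Fleischhacker, Larsen, Obremski and Simkin~\cite{FLOS}. Their stacked table has $O(K+\log(1/\delta)\log\log(1/\delta))$ cells and is peeled in about $\log K$ stages. We obtain this size with $(1+o(1))\log K/\log\log K$ scans, and find the best size for every smaller number of scans.

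For one scan and constant $\delta$, a lower bound of order $K\log K$ is essentially the ``disguised item'' bound of group testing~\cite{CGHL}. Klausen, Pagh and Walzer~\cite{KPW} prove lower bounds for idealized peeling that involve the number of cells per key. We are not aware of earlier matching bounds in the number of scans and the failure probability together. Some restriction on the decoder is necessary, because algebraic decoding needs only $2K$ measurements and never fails. See~\cite{BKW} for a combination of algebraic decoding with peeling.

\subsection{Linear Measurements with an Arbitrary Sparsity Pattern}

We keep the notation of~\cite{LZ}:
\begin{align}
y_j=\sum_{i=1}^N x_is_{ij}r_{ij},\hspace{0.4in}j=1,\dots,M,
\end{align}
with $s_{ij}\sim N(0,1)$ i.i.d. The {\em pattern} $(r_{ij})$ may now be any random $0/1$ matrix independent of $(s_{ij})$. We write $A_i=\{j:r_{ij}=1\}$. For a set $U$ of coordinates, measurement $j$ {\em isolates} $i\in U$ if $i$ is the only member of $U$ with $r_{ij}=1$.

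Throughout, $K\geq2$, $0<\delta\leq0.05$, logarithms are natural, and
\[
L=\log(1/\delta).
\]
Implied constants are absolute unless stated otherwise. A guarantee with probability $1-\delta$ refers to each fixed signal with at most $K$ nonzero entries.

\subsection{Scan Decoders and the Tie Estimator}

Initially all coordinates are {\em open}. In each scan, a {\em scan decoder} either fixes the estimate of an open coordinate $i$ permanently, or leaves it open. The decision and the value may be arbitrary measurable functions of
\begin{itemize}
\item the measurements $\mathbf{y}$, the whole pattern, and the row $(s_{ij})_{j\leq M}$;
\item the indices, values and rows of the coordinates fixed in each earlier scan.
\end{itemize}
The decoder succeeds if every coordinate is fixed at its exact value within $T$ scans. Values fixed during a scan become available in the next one, as in the practical procedure of~\cite{LZ}.

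The {\em tie estimator} subtracts the fixed coordinates from $\mathbf{y}$, obtaining residuals $\tilde y_j$. It fixes coordinate $i$ when two of the ratios $\tilde y_j/s_{ij}$, $j\in A_i$, coincide. In the last scan, coordinates without a tie are set to zero. If $U$ is the set of open nonzero coordinates and no error has been made, then
\[
\frac{\tilde y_j}{s_{ij}}=x_i+\sum_{a\in U\setminus\{i\}}x_a\frac{s_{aj}r_{aj}}{s_{ij}} .
\]
There are finitely many possible sets $U$. Hence, almost surely, a tie occurs only when both sums have no nonzero terms, and its value is then correct. A scan therefore replaces $U$ by the set of its members that are isolated by fewer than two measurements.

\subsection{The Tradeoff}

Let $\log^{(0)}z=z$ and $\log^{(q+1)}z=\max\{1,\log(\log^{(q)}z)\}$. Define
\begin{align}
G(k,t)&=\log k+k^{1/t}\min\left\{t,\ \frac{\log k}{t}\right\},\\ \label{eqn_Psi}
\Psi(K,T,\delta)&=\min_{t,k}\left\{K\log^{(T-t)}\frac Kk+\frac{k\log k}{t}+L\left[\frac Kk+G(k,t)\right]\right\}.
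\end{align}
The minimum is over integers $1\leq t\leq T$ and reals $1\leq k\leq K$, with $k=K$ when $t=T$. Theorems~\ref{thm_upper} and~\ref{thm_lower} show that, for $N\geq K^2/\delta$, the best pattern and scan decoder use $\Theta(\Psi)$ measurements. Theorem~\ref{thm_cases} evaluates this in several regimes.

The formula describes two phases. First, $T-t$ {\em early} scans reduce the number of open nonzero coordinates from $K$ to $k$. Then $t$ {\em late} scans divide it by $k^{1/t}$ each, on average. Protecting every late scan separately costs $tk^{1/t}L$ measurements. This is wasteful when $t$ is large, because a slow scan can be made up for by fast ones. Spreading the densities over all dyadic scales exploits this, and gives the second term of the minimum in $G$. The main step of the lower bound is an entropy inequality (Lemma~\ref{lem_chain}), which shows that no pattern can save more.

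\section{Analysis of the Iterated Tie Estimator}

In this section the $r_{ij}$ are independent, and measurement $j$ has {\em density} $\gamma_j=\PR(r_{ij}=1)$. The {\em weight} $\sum_j\gamma_j$ is the expected number of ratios computed per coordinate in a scan.

The set left by a scan can only shrink if we shrink $U$ or add measurements. We may therefore analyze a weaker process, in which each scan uses just one group of measurements, chosen with knowledge of the current set. The actual estimator uses all measurements and needs no such knowledge.

\subsection{The Error Probability of One Scan}

\begin{lemma}\label{lem_one}
Let $k,\beta\geq1$ be real and $|U|\leq k$. Let $U'$ be the set left by a scan with $m\geq16k\log(e^2\beta)$ measurements of density $1/(2k)$, independent of $U$. Then
\begin{align}
\PR\left(|U'|\geq\rho k\right)\leq e^{-m\rho/16}\hspace{0.3in}\text{for all }\rho\geq1/\beta .
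\end{align}
\end{lemma}

\Remark A {\em $(k,\beta,\Lambda)$-group} will mean $\lceil16k\log(e^2\beta)+16\beta\Lambda\rceil$ measurements of density $1/(2k)$. It takes a set of size at most $k$ to a set of size less than $k/\beta$, except with probability $e^{-\Lambda}$. Its weight is $O(\log(e^2\beta)+\beta\Lambda/k)$.

\Proof{Lemma~\ref{lem_one}} A measurement isolates a given member of $U$ with probability at least $\frac1{2k}(1-\frac1{2k})^{k}\geq\frac1{4k}$, and these events are disjoint for different members. Fix $u=\lceil\rho k\rceil$ members. The number $Z$ of measurements that isolate one of them is binomial, with mean at least $mu/(4k)$. If all $u$ members remain, then $Z\leq u$. Every binomial variable satisfies
\begin{align}\label{eqn_bin}
\PR(Z\leq z)\leq e^zE(e^{-Z})\leq e^{z-E(Z)/2}.
\end{align}
There are at most $(ek/u)^u\leq(e\beta)^u$ choices of the members, so
\[
\PR(|U'|\geq u)\leq\exp\left\{u\left[\log(e^2\beta)-\frac m{8k}\right]\right\}\leq e^{-um/(16k)}\leq e^{-m\rho/16}.
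\]
\Done

\subsection{The Early Scans}

\begin{lemma}\label{lem_early}
Let $q\geq1$ be an integer and $1\leq k\leq K$. There is a design with $O(K\log^{(q)}(K/k)+LK/k)$ measurements and weight $O(\log K+L)$, for which $q$ scans take any given set of size at most $K$ to a set of size less than $k$, except with probability $e^{-L}$.
\end{lemma}

\Remark Schedules of this tower shape are familiar from protocols for sparse set disjointness~\cite{ST}.

\Proof{Lemma~\ref{lem_early}} Put $\ell_i=\log^{(i)}(K/k)$. If $\ell_i=1$ for some $1\leq i<q$, replace $q$ by the least such $i$. This leaves $\ell_q$ unchanged. Now $\ell_{i-1}=e^{\ell_i}\geq\max\{e\ell_i,\ell_i^2\}$ for $1\leq i<q$. Define the nondecreasing sequence
\[
w_0=1,\hspace{0.3in}w_i=\ell_{q-i}^2\ \ (1\leq i<q),\hspace{0.3in}w_q=K/k .
\]
Scan $i$ uses a $(K/w_{i-1},\ w_i/w_{i-1},\ L+q-i+1)$-group. The error probabilities sum to at most $e^{-L}$.

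We have $\log(e^2w_i)\leq4\ell_{q-i+1}$, and the terms $w_1,\dots,w_{q-1}$ grow at least geometrically. Thus
\begin{align}\notag
\sum_{i=1}^q\frac{K}{w_{i-1}}\log(e^2w_i)&\leq4K\ell_q+4K\sum_{i=1}^{q-1}\frac1{\ell_i}=O(K\ell_q),\\\notag
\sum_{i=1}^qw_i(L+q-i+1)&=O(LK/k).
\end{align}
These two sums bound the number of measurements. The weight is of order at most $\sum_i[\ell_{q-i+1}+w_i(L+q-i+1)/K]=O(\ell_1+L)$.\Done

\subsection{The Late Scans}

\begin{lemma}\label{lem_late}
Let $k\geq1$ be real and $t\geq1$ an integer. There is a design with
\begin{align}\label{eqn_late}
O\left(k+\frac{k\log k}t+L+LG(k,t)\right)
\end{align}
measurements and weight $O(\log k+L)$, for which $t$ scans empty any given set of size at most $k$, except with probability $3e^{-L}$.
\end{lemma}

\Remark Case 2 below uses one group for each dyadic scale, as the stacked table of~\cite{FLOS} does. The difference is that the process may skip scales, and we bound the combined progress of the scans.

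\Proof{Lemma~\ref{lem_late}} Replace $k$ by $\max\{k,e\}$, and then $t$ by $\min\{t,\lfloor\log k\rfloor\}$. If either replacement has an effect, the new value of $k^{1/t}$ lies in $[e,e^2)$, so (\ref{eqn_late}) grows by at most a constant factor. We may thus assume that $b=k^{1/t}\geq e$, or equivalently $t\leq\log k$.

\medskip\noindent{\em Case 1: $t\leq\log b$ or $tbL\leq k$.} Scan $i$ uses a $(k/b^{i-1},\,b,\,L+\log t)$-group. Except with probability $e^{-L}$, the final set has size less than 1. The number of measurements is $O(k\log b+tbL+tb\log t)$. The second term is at most $LG(k,t)+k$. The third vanishes for $t=1$, and otherwise it is at most $\sqrt k\log^2k=O(k)$. The weight is $O(t\log b+L+\log t)=O(\log k+L)$.

\medskip\noindent{\em Case 2: $t>\log b$ and $tbL>k$.} Here $t\geq2$ and $G(k,t)=\log k+b\log b$. Also $L>\sqrt k/\log k$, so both $t$ and $\log^2k$ are $O(L)$. Put
\[
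\theta=L+4b\left(1+\frac L{t-1}\right)=O\left(L+\frac{bL}t\right).
\]
For each integer $n$ with $b\leq2^n<2k$, let group $n$ consist of
\[
m_n=\left\lceil16\cdot2^n\log(4e^2b)+32\theta\right\rceil
\]
measurements of density $2^{-n-1}$. Add one final $(b,b,L)$-group. The number of measurements is $O(k\log b+\theta\log k+bL)=O(k\log b+LG(k,t))$. The weight is $O(\log k\log b+\theta/b+L)=O(L)$.

Let $U_0$ be the given set. For $i=1,\dots,t-1$, as long as $|U_{i-1}|\geq b$, scan $i$ uses group $n=\lceil\log_2|U_{i-1}|\rceil$ and leaves a set $U_i$. Write $\rho_i=|U_i|/2^n$, so that $|U_i|/|U_{i-1}|\leq2\rho_i$. If $\rho_i>1/2$, we declare a {\em jam} and stop. We set $\rho_i=0$ for steps that are not taken.

Until a jam occurs, the index $n$ strictly decreases. So each group is independent of the history at the time it is used, and Lemma~\ref{lem_one} applies with $\beta=4b$. Group $n$ causes a jam with probability at most $e^{-m_n/32}\leq e^{-\theta-2^n}$. The probability of any jam is therefore at most $e^{-L}$.

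Next let $\xi_i=\max\{0,\rho_i-1/(4b)\}$. Given the history, Lemma~\ref{lem_one} yields $\PR(\xi_i>z)\leq e^{-2\theta z}$ for $z\geq0$, and hence $E(e^{\theta\xi_i})\leq2$. Suppose there is no jam and the size never drops below $b$. Then
\[
\prod_{i=1}^{t-1}(2\rho_i)\geq\frac bk=b^{-(t-1)} .
\]
The inequality of arithmetic and geometric means gives $\sum_i\rho_i\geq(t-1)/(2b)$, and so $\sum_i\xi_i\geq(t-1)/(4b)$. By Markov's inequality, this has probability at most
\[
2^{t-1}e^{-\theta(t-1)/(4b)}\leq e^{-L}.
\]
In the remaining case the size drops below $b$ within $t-1$ scans. One more scan, with the final group, empties the set except with probability $e^{-L}$.\Done

\subsection{The Complexity Bound}

\begin{theorem}\label{thm_upper}
For all $K\geq2$, $T\geq1$ and $\delta\leq0.05$, there are densities $\gamma_1,\dots,\gamma_M$ with
\begin{align}
M=O(\Psi(K,T,\delta)),\hspace{0.4in}\sum_j\gamma_j=O(\log(K/\delta)),
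\end{align}
such that, for every $N$, $T$ scans of the tie estimator recover any given $K$-sparse signal with probability at least $1-\delta$.
\end{theorem}

\Remark The weight has the same order as in~\cite{LZ}. The saving in measurements does not increase the order of the number of ratios computed in a scan.

\Proof{Theorem~\ref{thm_upper}} Take a minimizer $(t,k)$ of (\ref{eqn_Psi}). Apply Lemma~\ref{lem_early} with $q=T-t$, unless $t=T$. Then apply Lemma~\ref{lem_late} with independent measurements. In both, use $L+2\leq2L$ in place of $L$. The error probability is at most $4e^{-L-2}<\delta$.\Done

\section{Analysis of Arbitrary Patterns and Scan Decoders}

\subsection{Reduction to Random Sets}

Consider a list of subsets of $\{1,\dots,M\}$. A {\em round} simultaneously deletes every set that has an element lying in no other set of the list. If a sublist is not emptied by $t$ rounds, then neither is the whole list.

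For a distribution $\mu$ on subsets, let $f_\mu(k,t)$ be the probability that $t$ rounds fail to empty a list of $\lceil k\rceil$ independent samples. With $M$ fixed, let $F(k,t)=\inf_\mu f_\mu(k,t)$. Note that $F(k,0)=1$.

\begin{lemma}\label{lem_reduce}
(i) Fix the pattern and the support of the signal, and let the nonzero values be i.i.d.\ $N(0,1)$. Almost surely, a scan decoder succeeds in $T$ scans only if $T$ rounds empty the list $(A_i)_{x_i\neq0}$.

(ii) Suppose that a decoder with $T$ scans recovers each $K$-sparse signal with probability at least $1-\delta$. Assume that $N\geq K^2/\delta$, or that $N\geq K$ and the rows of the pattern are i.i.d. Then $F(K,T)\leq1.5\delta$ and $M\geq K$.
\end{lemma}

\Proof{Lemma~\ref{lem_reduce}} (i) Fix a subset $U$ of the support and $i\in U$ with $A_i\subseteq\bigcup_{a\in U\setminus\{i\}}A_a$. Let $\mathcal D$ consist of $\mathbf{y}$, all $x_a$ with $a\neq i$, and the rows of all coordinates outside $U\setminus\{i\}$. Given $\mathbf{x}$ and these rows, the $y_j$ are independent. For $j\in A_i$ they are Gaussian with positive variance, and for $j\notin A_i$ their laws do not involve $x_i$. By Bayes' rule, $x_i$ has a density conditional on $\mathcal D$. So any given function of $\mathcal D$ equals $x_i$ with probability zero.

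Suppose that no error has been made and that $U$ is the set of open nonzero coordinates. The decoder's output for $i$ is then a function of $\mathcal D$ and of the record of which coordinate was fixed in which scan. There are finitely many records and pairs $(i,U)$. Almost surely, therefore, a successful run fixes a nonzero coordinate only when some measurement isolates it among the open nonzero coordinates. By induction, the coordinates whose sets survive $t$ rounds are still open after $t$ scans.

(ii) For i.i.d.\ rows, take $\mu$ to be the law of $A_1$ and apply (i). In the other case, choose the support uniformly among the $K$-subsets. By (i) and averaging, there is a fixed pattern for which $T$ rounds fail on at most a $\delta$ fraction of supports. Let $\mu$ be the law of $A_i$ for a uniform index $i$. Among $K$ independent indices, a repetition has probability at most $K^2/(2N)\leq\delta/2$. So $f_\mu(K,T)\leq1.5\delta$.

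In particular some list of $K$ sets is emptied. The elements responsible for the $K$ deletions are distinct, so $M\geq K$.\Done

\subsection{The Probability of a Covering Chain}

Let $H(n)$ denote the entropy of the union of $n$ independent samples from $\mu$.

\begin{lemma}\label{lem_chain}
For every $\mu$ and all integers $n_0\geq n_1\geq\dots\geq n_t\geq1$ with sum at most $k$,
\begin{align}\label{eqn_chain}
f_\mu(k,t)\geq\exp\left\{-\sum_{i=1}^t\frac{n_i}{n_{i-1}}H(n_{i-1})\right\}.
\end{align}
For every integer $1\leq n\leq k/2$ and every $t$,
\begin{align}\label{eqn_stop}
f_\mu(k,t)\geq e^{-H(n)}.
\end{align}
\end{lemma}

\Remark The elements of a sample may depend on one another in any way. The proof glues together conditionally independent copies, a device known from entropy proofs of homomorphism inequalities~\cite{KR}.

\Proof{Lemma~\ref{lem_chain}} Take disjoint batches $X_0,\dots,X_t$ of $n_0,\dots,n_t$ samples, and let $P$ be their joint law. Let $C_i$ be the union of batch $i$. On the event
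\[
\mathcal E=\{C_0\supseteq C_1\supseteq\dots\supseteq C_t\},
\]
the batches $i,\dots,t$ all survive $i$ rounds. This follows by induction on $i$, since each of them is covered by the batch before it. So $f_\mu(k,t)\geq P(\mathcal E)$.

We construct another law $Q$, supported on $\mathcal E$. Draw $X_0$ from $\mu^{n_0}$. Given the batches up to $i-1$, draw a list from $\mu^{n_{i-1}}$ conditioned on having union $C_{i-1}$, and let $X_i$ be its first $n_i$ members. By induction, $X_i$ has marginal law $\mu^{n_i}$ under $Q$. Hence, by Jensen's inequality,
\[
\log\frac1{P(\mathcal E)}\leq E_Q\log\frac QP=\sum_{i=1}^tI_Q(X_i;C_{i-1}),
\]
where $I$ denotes mutual information.

To bound one term, let $B_1,\dots,B_n$ be independent samples with union $C$, where $n=n_{i-1}$. The pair $(X_i,C_{i-1})$ has the law of $((B_1,\dots,B_{n_i}),C)$. By independence,
\[
I(B_a;C\mid B_1,\dots,B_{a-1})=I(B_a;C,B_1,\dots,B_{a-1}).
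\]
By symmetry the right side is nondecreasing in $a$. These $n$ quantities sum to $H(n)$, so the first $n_i$ of them sum to at most $(n_i/n)H(n)$. This proves (\ref{eqn_chain}).

If two disjoint batches of $n$ samples have the same union, no member of either is ever deleted. This event has probability $\sum_D\PR(C=D)^2\geq e^{-H(n)}$, by Jensen's inequality. This proves (\ref{eqn_stop}).\Done

\subsection{The Cost of Confidence}

\begin{lemma}\label{lem_conf}
For all $k>1$ and $t\geq1$,
\begin{align}
F(k,t)\geq\exp\{-200M/G(k,t)\}.
\end{align}
\end{lemma}

\Remark A measurement is informative at only a few dyadic scales, an observation that also underlies lower bounds for radio broadcast~\cite{ABLP}. We exploit it by shifting the chain of Lemma~\ref{lem_chain} across the scales. The number of usable shifts is the minimum that appears in $G$.

\Proof{Lemma~\ref{lem_conf}} Since $G$ increases with $k$, we may take $k$ to be an integer. Fix $\mu$ and let $\Lambda=\log(1/f_\mu(k,t))$. We first show that
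\begin{align}\label{eqn_budget}
\sum_{v\geq0}H(2^v)\leq14M .
\end{align}
The entropy of a union is at most the sum of the entropies of its $M$ indicators. An element that lies in a sample with probability 0 or 1 contributes nothing. Any other element is missed by $2^v$ samples with probability $e^{-z}$, where $z=2^vz_0$ for some $z_0>0$. The binary entropy $h$ satisfies $h(p)\leq2\sqrt{p(1-p)}$, and so $h(e^{-z})\leq2\min\{z^{1/2},z^{-1/2}\}$. The sum over $v$ is at most $4/(1-2^{-1/2})<14$, which gives (\ref{eqn_budget}).

By (\ref{eqn_stop}), $\Lambda\leq H(2^v)$ for $0\leq v<\lfloor\log_2k\rfloor$. Summing over $v$ gives $\Lambda\log k\leq28M$. Let $b=k^{1/t}$. If $b<4$, then $G(k,t)\leq5\log k$ and we are done.

Suppose $b\geq4$. Put $\Delta=\lfloor\log_2b\rfloor-1\geq1$ and $d=\min\{t,\Delta\}$. Then $2^\Delta\geq b/4$ and $d\geq\frac13\min\{t,\log b\}$. For each shift $v\in\{0,\dots,d-1\}$, take $n_i=2^{(t-i)\Delta+v}$. These numbers sum to less than $2^{t\Delta+d}\leq2^{t(\Delta+1)}\leq k$. So (\ref{eqn_chain}) gives
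\[
\Lambda\leq2^{-\Delta}\sum_{i=1}^tH(2^{i\Delta+v}).
\]
As $d\leq\Delta$, the exponents $i\Delta+v$ are distinct over all pairs $(i,v)$. Summing over $v$ and using (\ref{eqn_budget}), we obtain $d\Lambda\leq56M/b$. Thus $\Lambda b\min\{t,\log b\}\leq168M$, and altogether $\Lambda G(k,t)\leq196M$.\Done

\subsection{Eliminating an Early Scan}

\begin{lemma}\label{lem_elim}
Suppose $t\geq1$, $k\leq M$ and $k'=ke^{-8M/k}\geq1$. Then
\begin{align}
F(k,t)\geq\left(1-2e^{-3k'}\right)F(k',t-1).
\end{align}
\end{lemma}

\Remark The first step of the proof is the counting argument for approximate membership in~\cite{CFGMW}.

\Proof{Lemma~\ref{lem_elim}} Fix $\mu$, and note that $k\geq e^8$. Split the list into a first part with at least $k/2$ sets and a second part with at least $k/3$ sets. Let $C$ be the union of the first part. Call a set $D$ {\em thin} if $\mu\{A:A\subseteq D\}<e^{-4M/k}$. A given thin set equals $C$ with probability at most $e^{-2M}$. So $C$ is thin with probability at most $2^Me^{-2M}\leq e^{-M}\leq e^{-3k'}$.

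Condition on a value of $C$ that is not thin. The number of sets in the second part that lie inside $C$ is binomial, with mean at least $ke^{-4M/k}/3\geq8k'$. By (\ref{eqn_bin}), it is at least $k'$ except with probability $e^{-3k'}$. All these sets survive the first round. Given their positions in the list, they are independent samples from $\mu$ conditioned on $A\subseteq C$. The remaining $t-1$ rounds fail to delete them all with probability at least $F(k',t-1)$.\Done

\subsection{The Lower Bound}

\begin{theorem}\label{thm_lower}
Let $K\geq2$, $T\geq1$ and $\delta\leq0.05$. Suppose that, for some random pattern, a scan decoder with $T$ scans recovers each $K$-sparse signal with probability at least $1-\delta$. Assume that $N\geq K^2/\delta$, or that $N\geq K$ and the rows of the pattern are i.i.d. Then
\begin{align}
M\geq\frac{LG(K,T)}{400}\hspace{0.3in}\text{and}\hspace{0.3in}M=\Omega(\Psi(K,T,\delta)).
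\end{align}
\end{theorem}

\Proof{Theorem~\ref{thm_lower}} By Lemma~\ref{lem_reduce}, $M\geq K$ and $F(K,T)\leq1.5\delta$. Define
\[
\kappa_0=K,\hspace{0.3in}\kappa_{i+1}=\kappa_ie^{-8M/\kappa_i}.
\]
Each step divides by at least $e^8$. Let $q\leq T$ satisfy $\kappa_q\geq1$, and apply Lemma~\ref{lem_elim} $q$ times. The product of the factors is at least $1-2\sum_{n\geq1}e^{-3n}>3/4$. Hence
\[
F(\kappa_q,T-q)\leq2\delta\leq e^{-L/2}.
\]
This is impossible for $q=T$, so $\kappa_T<1$. By Lemma~\ref{lem_conf}, and since $G(1,t)=0$,
\begin{align}\label{eqn_each}
LG(\kappa_q,T-q)\leq400M\hspace{0.3in}\text{whenever }\kappa_q\geq1 .
\end{align}
The case $q=0$ is the first claim. It also shows that $L=O(M)$.

Now let $q$ be the largest index with $\kappa_q\geq1$ and $K/\kappa_q\leq\max\{1,M/L\}$. Then $0\leq q<T$, and the pair $t=T-q$, $k=\kappa_q$ is admissible in (\ref{eqn_Psi}). We show that each of its terms is $O(M)$.

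The term $L[K/k+G(k,t)]$ is $O(M)$ by the choice of $q$ and (\ref{eqn_each}).

For the first term, put $a_i=M/\kappa_i\geq1$. Then $\log(12a_{i+1})=\log(12a_i)+8a_i\leq12a_i$. Iterating gives
\[
K\log^{(q)}(K/k)\leq K\log^{(q)}(12a_q)\leq12Ka_0=12M .
\]

The second term is $k\log b$, where $b=k^{1/t}$. If $\kappa_{q+1}<1$, then $k\log k<8M$. Otherwise the maximality of $q$ gives
\[
\frac ML<\frac K{\kappa_{q+1}}=\frac Kk\,e^{8M/k}\leq e^{9M/k}.
\]
Either $b\leq e$, or else $b\leq G(k,t)\leq400M/L$ by (\ref{eqn_each}). In both cases $k\log b\leq6k+9M\leq15M$.\Done

\section{Analysis of the Tradeoff in Special Cases}

Fix any $N\geq K^2/\delta$. Let $M^*$ be the least number of measurements for which some random pattern and some decoder with $T$ scans recover each $K$-sparse signal with probability at least $1-\delta$. We have shown that $M^*=\Theta(\Psi)$.

Let $T_*$ be the real solution of $T_*\log T_*=\log K$, so that $T_*\sim\log K/\log\log K$. Let $\log^*K$ be the least $q$ with $\log^{(q)}K=1$.

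\begin{theorem}\label{thm_cases}
(a) For $T=1$, $M^*=\Theta(K\log(K/\delta))$.

(b) For $T=2$, $M^*=\Theta(K\log\log(K/\delta)+\sqrt K\,L)$.

(c) For $L\geq K$, $M^*=\Theta(LG(K,T))$. That is, $M^*/L$ has order
\[
\begin{array}{ll}
TK^{1/T}&\text{if }T\leq\sqrt{\log K},\\[2pt]
K^{1/T}(\log K)/T&\text{if }\sqrt{\log K}\leq T\leq T_*,\\[2pt]
\log K&\text{if }T\geq T_* .
\end{array}
\]

(d) For all $\delta\leq0.05$ and $T\geq\lceil T_*\rceil+\log^*K$, $M^*=\Theta(K+L\log K)$. If $L\geq K$ and $T\leq(1-\eta)T_*$ for a fixed $\eta\in(0,1)$, then $M^*/(K+L\log K)\rightarrow\infty$ as $K\rightarrow\infty$.

(e) Fix $T$ and $\alpha\in(0,1)$, with $1/(1-\alpha)$ not an integer, and let $t_0=\lfloor1/(1-\alpha)\rfloor$. If $L=K^\alpha$ and $K\rightarrow\infty$, then $M^*$ has order $K^{\alpha+1/T}$ for $T\leq t_0$, and order $K\log^{(T-t_0)}K$ for $T>t_0$. Here the constants depend on $\alpha$ and $T$.
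\end{theorem}

\Remark By (a), the bound of~\cite{LZ} has the best order for one scan. The polynomial gains from more scans require varying densities. To see this, let $K\geq20$ and let all entries of the pattern be i.i.d.\ with density $\gamma$. If $\gamma\leq3(\log K)/K$, a given nonzero coordinate enters no measurement with probability at least $e^{-2\gamma M}$. Otherwise each measurement isolates some nonzero coordinate with probability at most $K(1-\gamma)^{K-1}\leq1/K$, so none does with probability at least $e^{-2M/K}$. By Lemma~\ref{lem_reduce}(i), a single density thus needs $M\geq KL/(6\log K)$ for any number of scans. For $L\geq K$, two scans with two densities need only $O(\sqrt K\,L)$.

\Proof{Theorem~\ref{thm_cases}} (a) The only admissible pair in (\ref{eqn_Psi}) is $(t,k)=(1,K)$.

(b) Put $\ell=\log(K/\delta)$. For the upper bound, take $(t,k)=(1,K/\ell)$ if $\ell\leq\sqrt K$, and $(2,K)$ otherwise. Theorem~\ref{thm_lower} gives $M^*=\Omega(\sqrt KL)$, which is the whole lower bound when $L\geq K$. Suppose $L<K$, so that $\ell\leq2K$. The value of (\ref{eqn_Psi}) at $(2,K)$ is $\Omega(K\log K)=\Omega(K\log\ell)$. At $(1,k)$ with $k\leq K/\sqrt\ell$, the first term is at least $\frac12K\log\ell$. At $(1,k)$ with $k>K/\sqrt\ell\geq\sqrt{K/2}$, the value is $\Omega(k(\log k+L))=\Omega(k\ell)=\Omega(K\sqrt\ell)$.

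(c) Take $(t,k)=(T,K)$ for the upper bound, and use the first claim of Theorem~\ref{thm_lower} for the lower bound. The three cases follow because $TK^{1/T}\geq\log K$ always holds, and $K^{1/T}\leq T$ holds exactly when $T\geq T_*$.

(d) Take $t=\lceil T_*\rceil$ and $k=K/\log^{(1)}K$. Then $G(k,t)\leq2\log K$, and the first two terms of (\ref{eqn_Psi}) are at most $K$ each. The lower bound follows from $M^*\geq K$ and $G(K,T)\geq\log K$. If $T\leq(1-\eta)T_*$ and $K$ is large, then $G(K,T)\geq K^{1/T}\geq T_*^{1/(1-\eta)}\geq(\log K)^{1+\eta}$. Now apply (c).

(e) For $T\leq t_0$ we have $\alpha+1/T>1$, and the argument of (c) applies. Let $T>t_0$. The pair $t=t_0$, $k=K^{t_0(1-\alpha)}$ gives the upper bound, since all terms of (\ref{eqn_Psi}) but the first are then $O(K)$. For the lower bound, note that the last term of (\ref{eqn_Psi}) is $\Omega(L(K/k+k^{1/t}))$, and consider four cases.
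\begin{itemize}
\item If $t<t_0$, the last term is $\Omega(K^{\alpha+1/(t+1)})$, which exceeds $K$ by a power of $K$.
\item If $t=t_0$, choose $c>0$ with $\alpha+(1-c)/t_0>1$. For $k\geq K^{1-c}$ the last term again exceeds $K$ by a power of $K$. For smaller $k$ the first term is $\Omega(K\log^{(T-t_0)}K)$.
\item If $t_0<t<T$, then $T-t_0\geq2$. For $k\geq K/\sqrt{\log K}$ the second term is $\Omega(K\sqrt{\log K})$. For smaller $k$ the first term is $\Omega(K\log^{(T-t+1)}K)$.
\item If $t=T$, the second term is $\Omega(K\log K)$.
\end{itemize}
Each of these bounds is $\Omega(K\log^{(T-t_0)}K)$.\Done

\section{Conclusion}

For exact recovery from sparsified Gaussian designs with $N\geq K^2/\delta$, the tie estimator is optimal among scan decoders, up to a constant factor, for every number of scans and every $\delta\leq0.05$. The only change that the design of~\cite{LZ} needs is a density that varies with the measurement. Dependent patterns and other coordinatewise estimators cannot improve the order. We have not determined the leading constants. The tradeoff is also left open for structured patterns when $N$ is much smaller than $1/\delta$, where the design can depend usefully on $N$.

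\end{document}
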